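# One secret bit and the cost of collateral security

Claude

*Autonomous unpublished manuscript*

**Abstract.** A program $Q$ securely refines a program $P$ when no adversary gains more from watching $Q$ than from watching $P$. Bordenabe, McIver, Morgan and Rabehaja made this order compositional in the presence of collateral secrets, by letting the gain depend on the initial and final states together. They proposed automating the resulting check.

We determine what the exact check costs, for programs with rational probabilities. For straight-line programs, given as sequences of explicit Hidden-Markov matrices, it is EXPTIME-complete, *even when the whole state is one bit*. With two copies of a fixed, almost surely terminating loop it is undecidable, again on one bit. Both lower bounds hold for pairs already known to be ordered with respect to the final state alone and the initial state alone. For one-bit straight-line programs those two weaker orders lie in $\mathrm{coNP}^{\mathrm{PP}}\subseteq\mathrm{PSPACE}$. We also construct one-bit programs of size $O(m)$ for which refinement fails, although no gain function with at most $2^{m/3}$ choices detects the failure.

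**Keywords.** Quantitative information flow, secure refinement, collateral leakage, complexity, undecidability.

## 1 Introduction

Dalenius wanted a statistical database to disclose nothing new about any individual [2], and Dwork explained how auxiliary knowledge defeats that aim [3]. Bordenabe et al. [1] met the same difficulty in program semantics. A program that leaks its own variable also leaks any *collateral* variable correlated with it, even if it then overwrites the value it leaked. Comparing programs by what they reveal about their final states is therefore not compositional.

Their remedy is to record the adversary's knowledge of the initial and final states jointly. The resulting order is preserved when further variables are added, so two programs can be compared on their declared variables alone. They close with the prospect of an automatic refinement checker.

One would hope at least for a checker that copes with long programs over small state spaces, as is routine for functional correctness. We show that exact checking is already intractable over the smallest non-trivial state space.

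### 1.1 Watching one bit: a line of possibilities, or a plane?

Figure 1 shows two small programs over a bit `X`.

```
Latch:  // The branch taken is hidden; only the leak is seen.
  if X=0 and a fair coin shows heads
    then X:= 1; leak 1
    else leak a fresh fair bit

Wait:   // Only the number of iterations is seen.
  while a coin shows heads (probability 3/4 if X=0, 1/2 if X=1)
    with probability 1/3, secretly, X:= 1
```
**Figure 1.** The two fixed programs from which our contexts are built.

After $m$ runs of $\mathsf{Latch}$ the adversary holds an $m$-bit number $s$. Up to fixed diagonal factors, the matrix of his odds on the old and new values of `X` is $U^s$, where $U=\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$. Now put a statement $G$ between two such blocks, and observe that

$$U^s\begin{pmatrix}\alpha&\alpha\beta+\kappa\\1&\beta\end{pmatrix}U^t=\begin{pmatrix}\alpha+s&(\alpha+s)(\beta+t)+\kappa\\1&\beta+t\end{pmatrix}.\tag{1}$$

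His possible states of knowledge thus form a $2^m\times2^m$ array of copies of those produced by $G$.

An adversary interested only in the new value, or only in the old, sees that array projected onto a line. A collateral-aware adversary sees all of it. We choose $G$ and a replacement $G'$ so that neighbouring copies interact, and comparing the two programs amounts to running a computation across the array.

### 1.2 Our contributions

1. Exact collateral-aware refinement of straight-line programs with explicit state space is EXPTIME-complete, and one bit suffices for hardness (Thm. 2).
2. In the fixed one-bit context $\mathsf{Wait};(-);\mathsf{Wait}$ it is undecidable (Thm. 3).
3. Both reductions produce pairs that satisfy final-state and initial-state refinement. For one-bit straight-line programs those two orders are decidable in polynomial space (Thm. 4).
4. Justifying a denied refinement between one-bit programs can require an adversary with exponentially many choices (Thm. 9).

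The definitions are in §2, the principal results in §3, and the construction behind them in §4. The longer proofs are in the appendices, after a short glossary.

## 2 Programs as HMM's: matrices, tests, refinement

### 2.1 Programs

We use the Hidden Markov Models of [1], written with one matrix per observation. An *HMM* on a finite state space $\mathcal X$ is a finite or countable family $H=(H_y)$ of non-negative $\mathcal X\times\mathcal X$ matrices whose sum is stochastic. The entry $H_y(x,x')$ is the probability, from initial state $x$, of emitting $y$ and finishing in $x'$. Sequential composition is $(H;K)_{(y,z)}=H_yK_z$.

A *statement* is an HMM given as a finite list of rational matrices, with entries in binary. A *straight-line program* is a sequence of statements, written out in full. *One-bit* means $\mathcal X=\{0,1\}$.

The matrices of $\mathsf{Latch}$ are $\frac14\left(\begin{smallmatrix}1&2b\\0&2\end{smallmatrix}\right)$ for $b\in\{0,1\}$. Put $N=2^m$. Multiplying out gives

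$$(\mathsf{Latch}^m)_s=4^{-m}\begin{pmatrix}1&2s\\0&N\end{pmatrix}\quad(0\le s<N),\qquad \mathsf{Wait}_s=2^{-s}\begin{pmatrix}1/4&s/4\\0&1/2\end{pmatrix}\quad(s\ge0).$$

So either program, call it $R$, has the form

$$R_s=w_s\,\Lambda U^s\Lambda'\tag{2}$$

with positive diagonal matrices $\Lambda,\Lambda'$:

| $R$ | $w_s$ | $\Lambda$ | $\Lambda'$ |
|---|---|---|---|
| $\mathsf{Latch}^m$ | $1$ for $0\le s<N$ | $4^{-m}\operatorname{diag}(1,N/2)$ | $\operatorname{diag}(1,2)$ |
| $\mathsf{Wait}$ | $2^{-s}$ for $s\ge0$ | $\operatorname{diag}(1/4,1/2)$ | $I$ |

For all other integers $s$ we put $w_s=0$.

### 2.2 Gain functions as tests

For a prior $\pi$ and a gain function $g$ with finite choice set $\mathcal W$, the posterior vulnerability of $H$ is

$$\sum_y\ \max_{a\in\mathcal W}\ \sum_{x,x'}\pi_x\,H_y(x,x')\,g(a,x,x').$$

This has the form $\Phi[H]:=\sum_y\Phi(H_y)$, where $\Phi$ is a maximum of $|\mathcal W|$ linear functionals on matrices. We call $\Phi$ a *test* with $|\mathcal W|$ choices. Every test arises from some $g$ and the uniform prior.

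The collateral-aware order of [1] is therefore

$$P\sqsubseteq Q\quad\text{iff}\quad\Phi[P]\ge\Phi[Q]\ \text{ for every test }\Phi.$$

We also use three weaker orders.

- $\sqsubseteq_{\rm fin}$ allows every prior, but only gain functions that ignore $x$. It is the closed-system order of [6].
- $\sqsubseteq_{\rm ini}$ allows only gain functions that ignore $x'$. It compares the effective channels of [1].
- $\sqsubseteq_r$ allows only tests with at most $r$ choices.

**Lemma 1.** For one-bit HMM's, $P\sqsubseteq_2Q$ implies both $P\sqsubseteq_{\rm fin}Q$ and $P\sqsubseteq_{\rm ini}Q$.

*Proof.* A test for either order is a maximum of linear functions of a non-negative vector in $\mathbb R^2$, namely $\pi H_y$ or $H_y\mathbf 1$. On that quadrant it equals a linear function plus a non-negative combination of absolute values of linear functions. Each summand is a test with at most two choices. ∎

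## 3 The cost of collateral-aware refinement

**Theorem 2** *[proof in App. C].* Deciding $P\sqsubseteq Q$ for straight-line programs is EXPTIME-complete under polynomial-time many-one reductions. Hardness holds already for one-bit programs

$$P=\mathsf{Latch}^m;G;\mathsf{Latch}^m,\qquad Q=\mathsf{Latch}^m;G';\mathsf{Latch}^m,$$

where $G,G'$ are statements and $P\sqsubseteq_2Q$.

By the time hierarchy theorem there is consequently no polynomial-time checker, even for one bit.

Our statements are general HMM matrices. If only the primitive steps of [1] are allowed, each a channel followed by a Markov update, then two bits suffice for hardness. A one-bit statement is implemented by saving the old value in the second bit, updating the first, leaking through a channel on the pair, and clearing the second bit. This changes all the program's matrices by one injective linear map, which does not affect refinement.

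**Theorem 3** *[proof in App. C].* Given one-bit statements $G,G'$, it is undecidable whether

$$\mathsf{Wait};G;\mathsf{Wait}\ \sqsubseteq\ \mathsf{Wait};G';\mathsf{Wait}.$$

The problem is $\Pi^0_1$-complete, and hardness holds for pairs related by $\sqsubseteq_2$.

Thus no sound program algebra with mechanically checkable proofs derives all valid refinements of this form.

By Lemma 1, in both theorems $Q$ is known to be at least as secure as $P$ for the old value, and also for the new. Only their joint leakage is in question. In the straight-line case the separate questions are easier, unless $\mathrm{PSPACE}=\mathrm{EXPTIME}$:

**Theorem 4** *[proof in App. C].* For one-bit straight-line programs, $\sqsubseteq_{\rm fin}$ and $\sqsubseteq_{\rm ini}$ are in $\mathrm{coNP}^{\mathrm{PP}}$, and hence in PSPACE.

## 4 Computing with convex functions: tiles, boards, bricks

We build a signed measure $\sigma$ on the plane that is non-negative on all convex functions exactly when a certain circuit raises no alarm. We then realise $\sigma$ as the difference between two programs.

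We write $\sigma(f)$ for the integral of $f$, and $r_+$ for $\max(r,0)$. A *polyhedral* function is a maximum of finitely many affine functions. A *hinge* is a function $\ell_+$ with $\ell$ affine.

### 4.1 Tiles

For a segment $e$ with endpoints $a,b$, define the signed measure

$$D_e=\delta_a+\delta_b-2\delta_{(a+b)/2}.$$

We call $D_e(f)$ the *kink* of $f$ on $e$. It is non-negative for convex $f$.

On the square $[-1,1]^2$, with coordinates $(p,q)$, we use the following *rules*, in any rotation or reflection.

| Rule | Function $\psi(p,q)$ | Sides with non-zero kink |
|---|---|---|
| straight | $p_+$ | top 1, bottom 1 |
| bend | $(p+q-1)_+$ | top 1, right 1 |
| and | $\big(q+(\lvert p\rvert-1)/2\big)_+$ | top 1, left 1, right 1 |
| lever | $\max\{0,\ 2p+(q-1)/2,\ p-(q+1)/4\}$ | top 2, bottom 1 |

The listed sides are the rule's *ports*. One port is designated the output and the others are inputs. For a lever the output is the side with kink 2, so every input has kink 1.

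We also need the *stub* $\big(p+(q-1)/2\big)_+$, whose only non-zero kink is 1, on top. All five functions are polyhedral, and are affine on each half of each side.

A *tile* is one of the following:

- a single rule;
- a *crossing*, made of two perpendicular straight rules;
- a *fork*, made of two bends sharing a side.

The shared side of a fork is either the input of both bends (fan-out) or the output of both (an or-gate).

**Lemma 5** *[proof in App. B].* Each tile has a finitely supported rational signed measure $\tau$ on its square, such that:

(a) $\tau$ vanishes on affine functions, and $\tau(\psi)=-1$ for each rule $\psi$ of the tile.

(b) If numbers $t_e\ge0$, indexed by the sides, satisfy $\sum_et_eD_e(\psi)\ge1$ for each rule $\psi$ of the tile, then $\tau+\sum_et_eD_e$ is non-negative on every polyhedral function.

(c) For an and-tile, $\tau$ is non-negative on every hinge.

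Parts (a) and (b) make each rule behave as a clause, which must be paid for through its ports. Part (c) will hide the computation from adversaries with few choices.

### 4.2 Boards

A *board* places tiles, rescaled, on some squares of the unit grid, and leaves the other squares blank. Each tile $T$ has a *weight* $w_T>0$ and each grid edge $e$ a *supply* $o_e\ge0$. These are finitely supported, or decay exponentially with distance from the origin. We require the following.

1. Each port faces either a blank square or a port of the opposite kind.
2. At an input $e$ of $T$, either $o_e\ge w_T$, or $o_e=0$ and $e$ faces a blank. In the latter case $e$ is a *source*.
3. At the output $e$ of a rule $\psi$ of $T$, either $o_eD_e(\psi)=w_T$, or $o_e=0$ and $e$ faces a blank. In the latter case $e$ is an *alarm*.

The *live* edges form the least set that contains the sources, and contains a rule's output whenever it contains all its inputs. The board's measure is

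$$\sigma=\sum_Tw_T\,\tau_T+\sum_eo_eD_e .$$

**Lemma 6** *[proof in App. B].* Let $F:\mathbb R^2\to\mathbb R$ have polynomial growth and be polyhedral on each grid square. Let $\mathcal S$ be a set of and-tiles, possibly empty, on each of which $F$ is an affine function plus a sum of hinges. If no alarm is live once the rules of $\mathcal S$ are disregarded, then $\sigma(F)\ge0$.

**Lemma 7** *[proof in App. B].* If some alarm is live, then $\sigma(\varphi)<0$ for some function $\varphi$ that is polyhedral on the whole plane.

### 4.3 Bricks

A *brick circuit* is an acyclic circuit of binary and-gates and or-gates. It has two groups of data inputs, two matching groups of data outputs, two *sentinel* inputs, and at most one alarm output.

Fix one of the programs $R$ in (2), and take a copy of the circuit for each $(s,t)$ with $w_sw_t>0$. Copy $(s,t)$ reads its first group from copy $(s-1,t)$ and its second from copy $(s,t-1)$. Inputs from absent copies are false. The first sentinel is true just when $s=0$, and the second just when $t=0$.

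This array *fails* if some alarm output is true, or if a true data output is sent to an absent copy. The second case cannot arise for $\mathsf{Wait}$.

To make the array a board, draw the circuit with tiles in a *brick* $[0,2k]\times[0,k]$, and translate copy $(s,t)$ by

$$\big((s-t)k,\ (s+t)k\big).\tag{3}$$

The copies fit together as in a brick wall. The left half of copy $(s,t)$ rests on copy $(s-1,t)$, and its right half on copy $(s,t-1)$.

The drawing is the usual one, with a track for each wire, a band of rows for each gate, and crossings where wires meet. An integer $k\ge4$ polynomial in the circuit's size suffices. We arrange it as follows.

- Each input group enters, with its sentinel, through the appropriate half of the bottom side.
- Data outputs leave through the top row, directly beneath the matching inputs. They use straight tiles for $\mathsf{Latch}^m$ and levers for $\mathsf{Wait}$. There are no other levers.
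- The top-row squares beneath the next copies' sentinels are blank.
- The alarm output and unused wires end against blank squares inside the brick.

Define the *pattern*

$$\sigma_0=\sum_T\tau_T+\sum_eD_e .$$

Here $T$ ranges over the brick's tiles. The edge $e$ ranges over the interior port edges other than the alarm output, the data inputs, and the two top edges beneath the next copies' sentinels. Let $\sigma$ be the sum of the translates (3) of $\sigma_0$, with weights $w_sw_t$.

Then $\sigma$ is the measure of a board. The conditions are immediate inside each brick. A data edge is supplied with the receiver's weight. For $\mathsf{Latch}^m$ that equals the sender's weight, and for $\mathsf{Wait}$ it is half the sender's weight, as the lever requires. If the receiver is absent, the edge is an alarm. A sentinel is supplied by the brick beneath it, whose weight is at least its own, and is a source when that brick is absent.

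The live edges are therefore the true wires, and *some alarm is live exactly when the array fails*.

### 4.4 Fitting the wall into one bit

Identity (1) moves matrices along a saddle surface, whereas tiles need flat squares. We reconcile these by laying the grid diagonally on the saddle and flattening each square.

Let $b(r)=\{r\}(1-\{r\})$, where $\{r\}$ is the fractional part. For a point $(u,v)$ put

$$\alpha=1+\frac{v+u}{2k},\qquad\beta=1+\frac{v-u}{2k},\qquad\kappa=1+\frac{b(v)-b(u)}{4k^2},$$

$$A(u,v)=\begin{pmatrix}\alpha&\alpha\beta+\kappa\\1&\beta\end{pmatrix}.$$

This map has four properties.

- **(A1)** It is non-negative on the brick $[0,2k]\times[0,k]$.
- **(A2)** It is affine on each grid square. Indeed $\alpha\beta=1+v/k+(v^2-u^2)/(4k^2)$, and $r^2+b(r)$ is affine between consecutive integers.
- **(A3)** Translation (3) changes $A$ into $U^sAU^t$. It adds $s$ to $\alpha$ and $t$ to $\beta$ and preserves $\kappa$, so (1) applies.
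- **(A4)** Each of $1$, $u=k(\alpha-\beta)$ and $v=k(\alpha+\beta-2)$ is a linear functional of $A(u,v)$.

For a test $\Phi$ define $F_\Phi(u,v)=\Phi(\Lambda A(u,v)\Lambda')$.

**Proposition 8** *[proof in App. B].* Given a brick circuit and $R$, one can compute in polynomial time one-bit statements $G,G'$ and a number $c>0$ such that $P=R;G;R$ and $Q=R;G';R$ satisfy

$$\Phi[P]-\Phi[Q]=c\,\sigma(F_\Phi)\quad\text{for every test }\Phi.\tag{4}$$

Moreover, $P\sqsubseteq Q$ if and only if the array does not fail.

## 5 Example: a denied refinement with no small justification

In [1, §5.3], following [4], a denial of refinement is justified by exhibiting a context in which ordinary Bayes vulnerability goes the wrong way. The secret guessed in that context ranges over the choices of a distinguishing gain function. How large must it be, if the programs themselves have only one bit?

**Theorem 9** *[proof in App. D].* For every $m\ge1$ there are one-bit straight-line programs $P,Q$ of size $O(m)$ such that $P\not\sqsubseteq Q$, yet $P\sqsubseteq_rQ$ for every $r\le2^{m/3}$.

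The circuit here just carries a signal along the array's diagonal until it leaves at the far corner. On the way it passes through $2^m$ and-tiles. By Lemma 6, a distinguishing test must have a vertex inside every one of them, and the saddle's curvature prevents a few choices from providing so many vertices.

Suppose a context runs the program once and ends with an $r$-valued secret. Its Bayes vulnerability is a sum, over the context's own observations, of tests with $r$ choices. Any such context that justifies this denial therefore needs a secret of more than $m/3$ bits.

## 6 Related work; conclusions

Secure refinement was developed by McIver, Meinicke and Morgan [4] and, through gain functions, by Alvim et al. [5]. On channels it is Blackwell's comparison of experiments [7], whose description by threshold tests for two hypotheses underlies Lemma 1 and Thm. 4. The closed-system HMM semantics is from [6], and the collateral-aware order from [1].

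Yasuoka and Terauchi [8] showed that comparing deterministic loop-free Boolean programs over all priors is coNP-complete, although comparison at the uniform prior is #P-hard.

The closest lower bounds we know for probabilistic programs are Kiefer's [9]. He showed that deciding whether the total variation distance of two labelled Markov chains exceeds a threshold is undecidable, and PP-complete for acyclic chains. Comparison with an erasure channel transfers those lower bounds to refinement. His reductions store an automaton in the hidden state, and their difficulty lies in evaluating a single two-choice test. Ours have two states and pass every two-choice test, and in the loop-free case they reach EXPTIME.

Several ingredients are classical. Convex functions on the plane have far more extreme rays than those on the line [10]; see [11] for recent work on the insufficiency of one-dimensional tests. The balance of creases at a vertex goes back to Maxwell [12]. Confining a comparison to the flat pieces of a convex function is familiar from martingale transport [13]. The encoding of Horn reasoning by linear inequalities is due to Dobkin, Lipton and Reiss [14], and periodic specification is a standard source of high complexity [15]. What we add is the realisation of a whole periodic computation in the joint leakage of one bit's old and new values.

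**Prospects and future work.** Our lower bounds concern exact refinement. The violations we construct may be extremely small, and we claim no hardness for checking up to a tolerance. Our results suggest that practical automation should allow such a tolerance, or else accept incomplete proof rules. We leave open whether $\sqsubseteq_{\rm fin}$ is decidable for one-bit programs with loops.

## A Glossary

| Notation | Meaning | Where |
|---|---|---|
| $w_s,\Lambda,\Lambda'$ | Weights and scalings of $\mathsf{Latch}^m$ or $\mathsf{Wait}$ | §2.1 |
| $\Phi[H]$ | Vulnerability of $H$ under the test $\Phi$ | §2.2 |
| $\sqsubseteq_{\rm fin},\sqsubseteq_{\rm ini},\sqsubseteq_r$ | Final-state, initial-state and $r$-choice orders | §2.2 |
| $D_e,\ \tau_T$ | Kink on an edge; measure of a tile | §4.1 |
| $w_T,\ o_e$ | Weight of a tile; supply of an edge | §4.2 |
| $\sigma_0,\ \sigma$ | Measure of one brick; of the whole board | §4.3 |
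| $A,\ F_\Phi$ | Map from the plane to matrices; a test read on the plane | §4.4 |

## B Proofs for §4

### Proof of Lemma 5

The creases of a tile's rules cut its square into convex polygons, which we call *cells*. We first show:

> $(*)$ A convex function that is affine on each cell is an affine function plus a non-negative combination of the tile's rules.

Across a crease the gradient jumps by a multiple of the crease's normal, and around an interior vertex the jumps sum to zero. There are three cases.

- In a straight tile, a bend or a fork, the creases are chords that do not meet in the interior, one for each rule.
- In a crossing, the zero sum forces equal jumps on the two halves of each chord.
- In an and-tile or a lever, three pairwise non-parallel creases meet, at $(0,\frac12)$ or $(\frac14,0)$ respectively. The zero sum determines the jumps up to one common factor.

In each case subtracting multiples of the rules removes all the jumps, and convexity makes the multipliers non-negative. This proves $(*)$.

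The functions $1,p,q$ and the tile's rules are linearly independent, and are determined by their values at the cells' vertices. So there is a rational signed measure $\eta$ on those vertices that satisfies (a).

For each cell, take the uniform probability measure on its vertices minus the point mass at their mean. Let $\rho$ be the sum of these measures. For polyhedral $f$ we have $\rho(f)\ge0$, with equality just when $f$ is affine on each cell. Indeed, equality forces a supporting plane at each mean to touch the graph at all that cell's vertices. In particular $\tau=\eta+K\rho$ satisfies (a) for every $K$.

Let $Z$ be the finite set of vertices, means and side midpoints. The restrictions of polyhedral functions to $Z$ form a polyhedral cone, since it is the projection of the cone

$$f(z')\ge f(z)+g_z\cdot(z'-z)\qquad(z,z'\in Z)$$

in the variables $f(z)\in\mathbb R$ and $g_z\in\mathbb R^2$. It is therefore generated by the restrictions of finitely many polyhedral functions.

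Finitely many hinges likewise generate the restrictions of all hinges. To see this, fix $Z'\subseteq Z$. The affine functions $\ell$ that are non-negative on $Z'$ and non-positive on $Z\setminus Z'$ form a polyhedral cone, on which $\ell\mapsto\ell_+|_Z$ is linear.

Let $f_1,\dots,f_h$ list both sets of generators. Choose an integer $K$ so large that $\tau(f_i)\ge0$ whenever $\rho(f_i)>0$. Then (b) and (c) hold on those generators, because kinks are non-negative.

If instead $\rho(f_i)=0$, then $(*)$ gives $f_i=\ell+\sum_\psi c_\psi\psi$ on the square, with $\ell$ affine and $c_\psi\ge0$. Hence

$$\Big(\tau+\sum_et_eD_e\Big)(f_i)=\sum_\psi c_\psi\Big(-1+\sum_et_eD_e(\psi)\Big)\ge0,$$

which completes (b). If the tile is an and-tile and this $f_i$ is a hinge, then $c_\psi=0$, since a hinge has at most two gradients and $\psi$ has three. So $\tau(f_i)=0$, which completes (c). ∎

There are finitely many kinds of tile, so these measures are fixed once and for all.

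### Proof of Lemma 6

All sums converge absolutely. Compute liveness with the rules of $\mathcal S$ disregarded. Allot the term $o_eD_e$ of a live edge to the tile for which it is an output, and that of any other edge to the tile for which it is an input, whenever there is such a tile. Unallotted terms are non-negative on $F$.

Let $T\notin\mathcal S$. Put $t_e=o_e/w_T$ on its allotted sides and $t_e=0$ on the others, and consider a rule $\psi$ of $T$.

- If some input $e$ of $\psi$ is not live, then $e$ is allotted to $T$ and is not a source. Thus $t_eD_e(\psi)\ge1$.
- Otherwise the output $e$ is live, so it is allotted to $T$ and is not an alarm. Thus $t_eD_e(\psi)=1$.

By Lemma 5(b), $w_T\tau_T$ together with its allotted terms is non-negative on $F$. For $T\in\mathcal S$ the same follows from Lemma 5(a,c). Summing gives $\sigma(F)\ge0$. ∎

### Proof of Lemma 7

*Local functions.* Take a finite derivation tree for a live alarm. Its nodes are occurrences of rules, and its leaves are sources. Give the root multiplier 1. If an occurrence of $\psi$ feeds its parent through the edge $e$, and the parent has multiplier $\mu$, give that occurrence multiplier $\mu/D_e(\psi)$.

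For each occurrence, place its rule function, times its multiplier, on its square. For each leaf, and for the root's alarm, place a stub on the facing blank square, scaled to match the kink contributed on that edge.

Let $\psi_T$ be the sum of the functions placed on the square $T$. It is zero for all but finitely many squares. By construction, the two squares at any edge $e$ have the same kink there, say $\lambda_e$.

Sources have no supply. On any other edge, $\lambda_e$ is the total kink of the occurrences whose output is $e$. Write $\mu,\psi,T,e$ for an occurrence's multiplier, rule, tile and output. Then Lemma 5(a) gives

$$\sum_Tw_T\tau_T(\psi_T)+\sum_eo_e\lambda_e=\sum_{\text{occurrences}}\mu\,\big(-w_T+o_eD_e(\psi)\big)<0.\tag{5}$$

The inequality holds because, by board condition 3, every term vanishes except the root's, which is $-w_T$.

*Gluing.* The *twist* of a function $f$ on $T=[i,i+1]\times[j,j+1]$ is

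$$f(i+1,j+1)-f(i+1,j)-f(i,j+1)+f(i,j).$$

For $(a,a')\in\mathbb Z^2$, let $h(a,a')$ be the sum of the twists of the $\psi_T$ over the squares with $i<a$ and $j<a'$. On each square $T$, the functions $h$ and $\psi_T$ have the same twist. So there is an affine $\ell_T$ with $\psi_T+\ell_T=h$ at the four corners.

For adjacent squares these corrected functions agree at the ends of the common edge. They agree at its midpoint because their kinks are equal, and both are affine on each half. They therefore form a continuous function $f$ on the plane.

Choose an integer $r$ such that $(-r,r)^2$ contains every square with $\psi_T\ne0$. On each of the regions $u\ge r$ and $u\le-r$, the function $f$ is independent of $u$, and likewise for $v$. So $f$ has finitely many affine pieces. Put

$$\varphi=f+K\sum_{i=-r}^{r}\big(|u-i|+|v-i|\big).$$

This is convex on each square. For large $K$ the jump in normal derivative across every grid edge is non-negative as well. Then $\varphi$ is convex along every line that avoids the vertices of its pieces, and by continuity it is convex everywhere. Thus $\varphi$ is polyhedral.

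On each square $\varphi$ differs from $\psi_T$ by an affine function. So $\sigma(\varphi)$ is the left-hand side of (5). ∎

### Proof of Proposition 8

Write $\sigma_0=\sigma_0^+-\sigma_0^-$ as a difference of non-negative measures. For each atom $z$ of $\sigma_0^+$, give $G$ the matrix

$$c\,\sigma_0^+(z)\,\Lambda'^{-1}A(z)\Lambda^{-1}.$$

Define $G'$ in the same way from $\sigma_0^-$. These matrices are non-negative by (A1).

Every $\tau_T$ and $D_e$ vanishes on affine functions, so (A2) gives $\sigma_0(A)=0$. The two lists therefore have the same sum. Choose a rational $c>0$ that makes its row sums less than 1, and append to both lists the diagonal matrix that raises the row sums to 1. Now $G$ and $G'$ are statements, computable in polynomial time.

The appended matrix contributes equally to $\Phi[P]$ and $\Phi[Q]$. By (2), the other matrices of $P$ and $Q$ are

$$c\,w_sw_t\,\sigma_0^\pm(z)\ \Lambda\,U^sA(z)U^t\,\Lambda'.$$

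Positive homogeneity of $\Phi$ and (A3) give (4).

Each $F_\Phi$ has at most quadratic growth, and by (A2) is polyhedral on each square. If the array does not fail, Lemma 6 with $\mathcal S=\emptyset$ gives $P\sqsubseteq Q$.

If the array fails, take $\varphi$ from Lemma 7. By (A4) and the invertibility of $\Lambda,\Lambda'$, we have $\varphi=F_\Phi$ for some test $\Phi$. Then (4) gives $P\not\sqsubseteq Q$. ∎

## C Proofs for §3

### A brick circuit for a Turing machine

Let $M$ be a deterministic one-tape machine that never moves off the left end of its tape, with an input of length $n\ge1$. Write a configuration as $\vdash a_1\cdots a_l\dashv$, at positions $0,\dots,l+1$, with one letter annotated by the state. When the head moves right from $a_l$, a new cell is inserted before $\dashv$.

The next configuration is determined by local implications. The letter at position $i$ and its neighbours (one neighbour, for an end marker) imply the next letter at $i$. When the tape grows, the premises for $\dashv$ also imply the new marker at $i+1$. We omit every implication that has a halting state among its premises.

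Represent "letter $a$ is at position $i$ at time $j$" by a wire named $a$ being true in copy $(i+j,\,j)$. Each premise then lies one copy behind its conclusion in $t$, and between zero and three copies behind in $s$. The circuit has the following parts.

- The *seed* is the conjunction of the two sentinels, which have no other use. It is true only at $(0,0)$.
- The seed, read $i$ copies behind in $s$, implies letter $i$ of the initial configuration, for $0\le i\le n+1$.
- Data wires relay the seed and the letters over the required distances, with a separate wire for each distance.
- And-gates and or-gates implement the implications.
- The alarm output is the disjunction of the letters annotated by the accepting state.

This circuit has polynomial size. By induction on time, the true letter wires describe exactly the computation of $M$, for as long as it runs.

Suppose $M$ halts at time $J$. After that no new positions or head letters appear. By induction on $d\ge1$, no letter is present at time $J+d$ within distance $d$ of the head's final position. The configuration has length $O(n+J)$, so all true data wires lie in copies with $s,t=O(n+J)$.

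Whether or not $M$ halts, an alarm output is true somewhere exactly when $M$ accepts.

Finally, the programs that Proposition 8 gives for this circuit always satisfy $P\sqsubseteq_2Q$. If $\Phi$ has at most two choices, then on every square $F_\Phi$ is an affine function plus a hinge. Take $\mathcal S$ to be all the and-tiles. No signal then passes the seed gate, so Lemma 6 and (4) give $\Phi[P]\ge\Phi[Q]$.

### Proof of Theorem 2

*Hardness.* Let $M$ decide a language in exponential time. Choose $m$, polynomial in $n$, so that $N=2^m$ exceeds the bound $O(n+J)$ above by at least 2. No true data output is then sent to an absent copy. By Proposition 8 with $R=\mathsf{Latch}^m$, we have $P\sqsubseteq Q$ exactly when $M$ rejects. Hardness follows because EXPTIME is closed under complement.

*Membership.* For finite families, $P\sqsubseteq Q$ holds exactly when there is a row-stochastic matrix $S$ with

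$$Q_z=\sum_yS_{yz}P_y\quad\text{for all }z.\tag{6}$$

This is Blackwell's criterion, and we recall the argument. If (6) holds, subadditivity and homogeneity give $\Phi[Q]\le\Phi[P]$. If it has no solution, separate $(Q_z)$ from the polytope of possible right-hand sides. This yields linear functionals $\ell_z$ with

$$\sum_z\ell_z(Q_z)>\sum_y\max_z\ell_z(P_y),$$

and the test $\max_z\ell_z$ refutes refinement.

A straight-line program has at most exponentially many observations, and each of its matrices has polynomial bit size. So (6) is a linear program of exponential size, which can be solved in exponential time. ∎

### Proof of Theorem 3

Use the same circuit for an arbitrary machine $M$, with $R=\mathsf{Wait}$. No data output goes to an absent copy, so Proposition 8 gives $P\sqsubseteq Q$ exactly when $M$ does not accept. This proves $\Pi^0_1$-hardness.

Conversely, $\Phi[P]-\Phi[Q]$ is continuous in the coefficients of $\Phi$, so a failed refinement is witnessed by a rational test. The loops' geometric tails let us compute that difference to any precision. Failure is therefore recursively enumerable. ∎

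### Proof of Theorem 4

For a $2\times2$ matrix $B$ put $f_B(p,\theta)=(1-p,\ p)\,B\,(\theta,\ \theta-1)^{\mathsf T}$, and define

$$\Delta(p,\theta)=\sum_y|f_{P_y}(p,\theta)|-\sum_z|f_{Q_z}(p,\theta)|.$$

Then $P\sqsubseteq_{\rm fin}Q$ exactly when $\Delta\ge0$ on $[0,1]^2$. Necessity is immediate. For sufficiency, the cases $\theta=0,1$ force the final distributions to agree, so linear terms cancel, and the decomposition in Lemma 1 does the rest.

Call a rational number *short* if it has polynomial bit size. All the matrices $P_y,Q_z$ share a short common denominator. We show that if $\Delta$ is negative anywhere, then it is negative at a short rational point.

By continuity, choose an interior point where $\Delta<0$ and no non-zero polynomial $f_{P_y}$ or $f_{Q_z}$ vanishes. Resolving the absolute values with their signs at that point gives a polynomial $\Delta_0$ with short coefficients.

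Consider the family consisting of those non-zero polynomials, together with $\Delta_0$, $\theta$ and $1-\theta$. Its members have the form $a_i(p)\theta+b_i(p)$, with $a_i,b_i$ affine. Call $p$ *critical* if it is $0$ or $1$, or a root of a non-zero polynomial among the $a_i$, the $b_i$ and the $a_ib_j-a_jb_i$.

Critical values are roots of polynomials of degree at most two with short coefficients, so distinct ones are at least $2^{-\mathrm{poly}}$ apart. Between consecutive critical values the roots in $\theta$ keep their order, so the same sign patterns occur.

Our sign pattern holds on an open set, and hence occurs throughout one such interval in $(0,1)$. Choose a short rational $p$ in that interval. The values of $\theta$ giving the pattern then form an open interval with short rational endpoints. At its midpoint $\Delta=\Delta_0<0$.

To refute refinement, guess this short point. After clearing denominators, $\Delta<0$ compares two exponential sums of non-negative integers, each term computable in polynomial time. That is a PP question, so $\sqsubseteq_{\rm fin}$ is in $\mathrm{coNP}^{\mathrm{PP}}$.

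For $\sqsubseteq_{\rm ini}$ use the same argument with $f_B(\theta)=(\theta,\ \theta-1)B\mathbf 1$. ∎

## D Proof for §5

### Proof of Theorem 9

Use a brick circuit with one data wire in each group and no alarm output. Let $d$ be the disjunction of the second data input with the conjunction of the sentinels. The first data output is $d\wedge d$, computed by an and-tile. The second data output copies the first data input.

Take $R=\mathsf{Latch}^m$. The signal visits

$$(0,0),\ (1,0),\ (1,1),\ (2,1),\ \dots,\ (N-1,N-1),$$

and is then sent to an absent copy. So $P\not\sqsubseteq Q$ by Proposition 8. The circuit is fixed, so $G,G'$ have a bounded number of matrices, with entries of $O(m)$ bits.

Let $\Phi$ be a test with $r$ choices and $\Phi[P]<\Phi[Q]$. Let $T_i$ be the tile computing $d\wedge d$ in copy $(i,i)$, for $0\le i<N$. Disregarding any one $T_i$ leaves no live alarm. By Lemma 6 and (4), there is therefore no $T_i$ on which $F_\Phi$ is an affine function plus a sum of hinges.

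It follows that each $T_i$ has an interior point where three choices attain the maximum and have affinely independent gradients. For otherwise, near each interior point $F_\Phi$ would be affine or have a single straight crease. Every crease would then extend to a full chord with constant gradient jump, and subtracting one hinge per chord would leave an affine function.

Regard the choices as affine functions of the three variable entries $(\alpha,\beta,\gamma)$ of $A$, where $\gamma=\alpha\beta+\kappa$. Three choices as above agree exactly on a line in that space. So at most $\binom r3$ lines together meet all the sets $A(T_i)$.

No line meets three of these sets. Suppose that collinear points $(\alpha_h,\beta_h,\gamma_h)$, for $h=1,2,3$, came from three of the tiles in increasing order. On a unit square each of $\alpha,\beta$ varies by at most $1/k\le1/4$. So both coordinates increase by at least $3/4$ from each point to the next, and the second point divides the segment between the others at some parameter $\lambda\in(0,1)$. Expanding $\kappa=\gamma-\alpha\beta$ gives

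$$\kappa_2-(1-\lambda)\kappa_1-\lambda\kappa_3=(\alpha_2-\alpha_1)(\beta_3-\beta_2)\ge\tfrac9{16}.$$

This is impossible, because $\kappa$ always lies within $1/(16k^2)$ of 1.

Hence $2^m=N\le2\binom r3<r^3$, and so $r>2^{m/3}$. ∎
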